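# Beyond Two Thirds for Assignment Problems with Diversity Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

In Assignment with Type Constraints (AssignTC), agents are divided into types and items into blocks, and one seeks a maximum-utility matching that respects a capacity for every type-block pair. Benabbou, Chakraborty, Ho, Sliwinski and Zick gave a $1/2$-approximation algorithm and asked whether a better ratio is possible. A recent algorithm of Wang, Yu and Yu for weighted 3-set packing implies the ratio $2/3-\varepsilon$. We give a deterministic polynomial-time $0.686$-approximation algorithm for arbitrary nonnegative rational utilities, arbitrary capacities, and any number of types and blocks.

The algorithm derives two assignments from one fractional solution. The first comes from rounding, and its guarantee is strong when utilities within each type-block pair are similar. The second comes from local search with adjusted utilities, and its guarantee is strong when they are dispersed. We prove that the two guarantees cannot both be weak. The running time is a polynomial of very large constant degree.

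## 1 Introduction

Suppose that a housing authority knows how much each applicant values each flat. If its only concern is total utility, it can compute a best allocation by bipartite matching. Many authorities also want every building to house a mixed population, and so they limit the number of flats that any one group may occupy there. Singapore's ethnic quotas are a prominent example, and similar caps appear in school admissions.

Benabbou et al. [2] formalized this task as AssignTC and proved that it is NP-hard. Quotas can therefore cost the planner welfare in two ways: they exclude some good allocations, and they make the best remaining one hard to find. This paper concerns the second loss.

By reducing to Bounded Color Matching and applying an algorithm of Stamoulis [13], Benabbou et al. showed that half of the constrained optimum can be obtained in polynomial time [2, Section 3.1]. AssignTC is also a special case of weighted 3-set packing (Section 2), so the algorithm of Wang, Yu and Yu [16] gives $2/3-\varepsilon$ for every fixed $\varepsilon>0$. To our knowledge, this is the best ratio for general instances that follows from the literature.

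Both reductions discard useful structure. The problem restricted to one block is a flow problem, and so is the problem restricted to one type. We use both facts to go beyond $2/3$.

### 1.1 Our Contributions

Our main result is a **deterministic polynomial-time $0.686$-approximation algorithm for AssignTC** (Theorem 5.1). It has three ingredients.

In Section 3, we round any fractional assignment $x$ to an assignment worth at least $0.7243$ times the value of $x$, minus an explicit penalty. The penalty depends only on how $x$ distributes its mass over utility levels within each type-block pair.

In Section 4, we use the same distributions to define *adjusted utilities*, and we run local search on them. A local optimum yields a linear inequality satisfied by every feasible assignment. Either this inequality cuts off $x$, or the true utility of the local optimum is nearly as large as the adjusted value of $x$.

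In Section 5, we show that a large penalty forces a large adjusted value. Returning the better of the two assignments then gives the result.

### 1.2 Related Work

Local search for weighted set packing was analyzed by Arkin and Hassin [1], and Berman [3] showed the benefit of searching with modified weights. For sets of size three, the approximation factor was lowered to $1.786$ by Thiery and Ward [14], to $1.6908$ by Tong and Xu [15], and to $3/2+\varepsilon$ by Wang, Yu and Yu [16]. In this convention our factor is below $1.458$, for AssignTC only. Hajiaghayi and Mittal [11] determine the best factor asymptotically as the set size grows. For $0/1$ utilities, Cygan's algorithm [6] gives the ratio $3/4-\varepsilon$, which we do not improve.

The closest work to ours is [16]. From it we take the idea of tree-shaped exchanges in which each inserted set has one parent, and the device of splitting an exchange with repeated sets into layers. That paper searches with a fixed power of the weights and adds a second phase. Our search weights depend on a fractional solution instead, and our proofs do not rely on its theorems.

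Rounding each block independently is a standard method for separable assignment and welfare maximization [7, 8]. It gives $1-1/\mathrm e$ in general. With $k$ types, rounding each type independently gives $1-(1-1/k)^k$, which exceeds our ratio when $k\le3$. The sparsity of extreme points is a classical tool for hypergraph matching [5, 9]. Our outer loop follows the round-or-cut method of Carr et al. [4], which is applied to set packing in [11].

## 2 Preliminaries

**Definition 2.1 (AssignTC [2]).** An instance consists of:

1. a set $N$ of $n$ agents, divided into types $N_1,\dots,N_k$;
2. a set $M$ of $m$ items, divided into blocks $M_1,\dots,M_l$;
3. a rational utility $u(i,j)\ge0$ for each agent $i$ and item $j$;
4. an integer capacity $\lambda_{pq}\ge0$ for each type $p$ and block $q$.

A *feasible assignment* is a matching $X\subseteq N\times M$ with $|X\cap(N_p\times M_q)|\le\lambda_{pq}$ for all $p,q$. The goal is to maximize $u(X)=\sum_{(i,j)\in X}u(i,j)$. We denote the maximum by $\mathit{OPT}_C$.

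We call a type-block pair $c=(p,q)$ a *cell*, and we may assume $\lambda_c\le m$. Let $E$ be the set of agent-item pairs that have positive utility and lie in a cell of positive capacity. We ignore all other pairs and all cells of capacity zero, and assume $E\neq\emptyset$. Write $u_e$ for the utility of $e\in E$, and let $U=\max_e u_e$. A single pair is feasible, so $U\le \mathit{OPT}_C$.

A *resource* is an agent, an item or a cell. For a resource $r$, let $E_r\subseteq E$ be the set of pairs that use it. Writing $x(S)=\sum_{e\in S}x_e$, the *fractional assignments* form the polytope

$$
P=\{x\in\mathbb R_{\ge0}^E:\ x(E_i)\le1,\ \ x(E_j)\le1,\ \ x(E_c)\le\lambda_c\ \text{ for all agents } i,\text{ items } j,\text{ cells } c\}.
$$

Its integral points are the feasible assignments, and every $x\in P$ has $x(E)\le n$. For $\tau\ge0$, let $E^\tau=\{e\in E:u_e>\tau\}$, so that $u\cdot x=\int_0^\infty x(E^\tau)\,d\tau$.

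To view the problem as set packing, give each cell $c$ its own $\lambda_c$ *seats*. A *triple* consists of the agent and item of a pair in $E$ together with a seat of its cell. A *packing* is a family of disjoint triples. The feasible assignments are exactly the packings with their seats forgotten. We use the same letter for a packing and its assignment, and a triple inherits the weight of its pair.

We use three standard facts.

- A flow polytope with integral capacities has integral vertices.
- A rational point of a polytope given by rational inequalities can be written as a convex combination of vertices in polynomial time [10].
- A concave quadratic function with rational coefficients can be maximized exactly over such a polytope in polynomial time [12].

## 3 Rounding by Blocks and by Types

We first define the penalty that appears in our rounding guarantee. Let

$$
\psi(y)=\begin{cases}0.144\,y-0.24\,y^2&\text{if }0\le y\le0.3,\\ 0.0216&\text{if }y\ge0.3.\end{cases}
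$$

This function is concave and nondecreasing, and $\psi(0)=0$.

**Definition 3.1.** The *penalty* of $x\in P$ is

$$
\Psi(x)=\sum_c\lambda_c\int_0^\infty\psi\!\left(\frac{x(E_c\cap E^\tau)}{\lambda_c}\right)d\tau .
$$

**Theorem 3.2.** *Given a rational $x\in P$, one can find in deterministic polynomial time a feasible assignment $X$ with*

$$
u(X)\ge0.7243\,(u\cdot x)-\Psi(x).
$$

We need three lemmas. The first describes independent rounding. For $y\in P$ and a resource $r$, put

$$
R_r^\tau(y)=1-\prod_{e\in E_r\cap E^\tau}(1-y_e).
$$

**Lemma 3.3.** *Given a rational $y\in P$, one can find in deterministic polynomial time a feasible assignment of utility at least*

$$
\frac12\int_0^\infty\sum_{r\in N\cup M}R_r^\tau(y)\,d\tau .
$$

*Proof.* Let $y^q$ be the restriction of $y$ to the pairs whose item lies in $M_q$. The points of $P$ supported on these pairs correspond to flows in a network with the following arcs:

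- from the source to each type $p$, with capacity $\lambda_{pq}$;
- from each type to each of its agents, with capacity $1$;
- from agent $i$ to item $j\in M_q$ whenever $(i,j)\in E$, with capacity $1$;
- from each item of $M_q$ to the sink, with capacity $1$.

Thus we can write $y^q$ as a convex combination of polynomially many feasible assignments within block $q$.

Draw one assignment from this combination for each block, independently. Let each agent keep only her best drawn pair. The result is feasible. An agent $i$ is drawn at most once per block, so her utility exceeds $\tau$ with probability

$$
1-\prod_q\bigl(1-y^q(E_i\cap E^\tau)\bigr)\ \ge\ R_i^\tau(y).
$$

Here we used $1-\sum_e y_e\le\prod_e(1-y_e)$ within each block. The expected utility is therefore at least $\int_0^\infty\sum_{i\in N}R_i^\tau(y)\,d\tau$.

The left side of the display is a step function of $\tau$. It remains an exact formula if we condition on the draws of some blocks and replace their $y^q$ by the drawn vectors. We can thus compute conditional expectations and fix the blocks one at a time without decreasing the expectation.

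The problem is symmetric under exchanging agents with items and types with blocks. So we also obtain an assignment of utility at least $\int_0^\infty\sum_{j\in M}R_j^\tau(y)\,d\tau$. We return the better one. ∎

Independent rounding is least effective when all coordinates are small. The next lemma limits how many small coordinates a vertex of $P$ can have.

**Lemma 3.4.** *If $y$ is a vertex of $P$ and $S\subseteq E$, then*

$$
\sum_{e\in S}\psi(y_e)\le\sum_r\psi\bigl(y(S\cap E_r)\bigr),
$$

*where $r$ ranges over all resources.*

*Proof.* Every subset $T$ of the support of $y$ uses at least $|T|$ resources. Otherwise, some nonzero vector $d$ supported on $T$ would satisfy $d(E_r)=0$ for all $r$. We could then move from $y$ a little in both directions $\pm d$ within $P$, which is impossible at a vertex.

For $h\ge0$, apply this to $T_h=\{e\in S:\psi(y_e)>h\}$. By monotonicity, each resource $r$ used by $T_h$ has $\psi(y(S\cap E_r))>h$. Hence

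$$
|T_h|\le|\{r:\psi(y(S\cap E_r))>h\}|.
$$

Integrating over $h$ proves the lemma. ∎

The third lemma converts this sparsity into welfare.

**Lemma 3.5.** *If $y_1,\dots,y_t\ge0$ have sum $L\le1$, then*

$$
1-\prod_{h}(1-y_h)\ \ge\ 0.7243\,L-\sum_h\psi(y_h)+2\psi(L).
$$

*Proof.* We may assume $L>0$. Checking the two pieces of $\psi$ gives

$$
\psi(y)\ge0.144y-0.24y^2,\qquad \psi(L)\le0.0216L+\tfrac18L(1-L).
$$

Since $0.7243-0.144+0.0432=0.6235$, it suffices to prove

$$
1-\prod_h(1-y_h)-0.24\sum_hy_h^2\ \ge\ 0.6235L+\tfrac14L(1-L).\tag{1}
$$

Fix $L$ and $t$, and choose a minimizer of the left side with as few positive coordinates as possible. If two coordinates vary with their sum fixed, the left side is an affine function of their product. If they are positive and unequal, the product can move in either direction, so this affine function must be constant. We could then make one of them zero, a contradiction.

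The minimizer therefore has $d$ positive coordinates, all equal to $L/d$. After division by $L$, inequality (1) becomes

$$
f_d(L):=\frac{1-(1-L/d)^d}{L}-\frac{0.24L}{d}\ \ge\ 0.6235+\tfrac14(1-L).
$$

This is immediate for $d=1$, so let $d\ge2$. The function

$$
f_d(L)=\int_0^1(1-sL/d)^{d-1}\,ds-\frac{0.24L}{d}
$$

is convex on $(0,1]$. By its tangent at $1$, it suffices to show that $f_d(1)\ge0.6235$ and $-f_d'(1)\ge1/4$. We use

$$
(1-1/d)^d\le \mathrm e^{-1}\left(1-\frac1{2d}\right),\tag{2}
$$

which follows from

$$
d\ln(1-1/d)=-1-\sum_{h\ge1}\frac{d^{-h}}{h+1}\le-1-\sum_{h\ge1}\frac{d^{-h}}{h2^h}.
$$

For $d\le6$, the bound on $f_d(1)$ is given by the following table, whose middle row is rounded down.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $1-(1-1/d)^d$ | 0.75 | 0.70370 | 0.68359 | 0.67232 | 0.66510 |
| $0.6235+0.24/d$ | 0.7435 | 0.7035 | 0.6835 | 0.6715 | 0.6635 |

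For $d\ge7$, inequality (2) gives $f_d(1)\ge0.632-0.057/d>0.6235$.

Finally, (2) also gives

$$
(1-1/d)^d+(1-1/d)^{d-1}\le \mathrm e^{-1}\left(2+\frac1{2d(d-1)}\right)\le0.74+\frac{0.19}d .
$$

Consequently,

$$
-f_d'(1)=1-(1-1/d)^d-(1-1/d)^{d-1}+\frac{0.24}d>\frac14 .\qquad ∎
$$

*Proof of Theorem 3.2.* Let $y$ be a vertex of $P$, and fix $\tau$. Apply Lemma 3.5 to the coordinates in $E_r\cap E^\tau$ for every agent and item $r$. Each pair has one agent and one item, so

$$
\begin{aligned}
\frac12\sum_{r\in N\cup M}R_r^\tau(y)
&\ge0.7243\,y(E^\tau)-\sum_{e\in E^\tau}\psi(y_e)+\sum_{r\in N\cup M}\psi\bigl(y(E_r\cap E^\tau)\bigr)\\
&\ge0.7243\,y(E^\tau)-\sum_c\psi\bigl(y(E_c\cap E^\tau)\bigr).
\end{aligned}
$$

The second step is Lemma 3.4. By concavity, $\psi(z)\le\lambda_c\psi(z/\lambda_c)$ for all $z\ge0$. Integrating over $\tau$, we see that Lemma 3.3 rounds $y$ to an assignment of utility at least $0.7243\,(u\cdot y)-\Psi(y)$.

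Now write $x$ as a convex combination of vertices, round each of them, and return the best result. The function $y\mapsto0.7243\,(u\cdot y)-\Psi(y)$ is convex, so its value at one of these vertices is at least its value at $x$. ∎

## 4 Local Search with Adjusted Utilities

The penalty is large relative to $u\cdot x$ when most of a cell's value comes from a small part of its capacity. In that situation, valuable pairs face little competition for seats. The following definition discounts each pair according to the competition it faces.

**Definition 4.1.** The *adjusted utilities* of $x\in P$ are the entries of the vector $v=v(x)\in\mathbb R_{\ge0}^E$ satisfying

$$
v_e+\sum_{f\in E_c}\frac{x_f}{\lambda_c}\min\{v_e,\ v_f/2\}=u_e\qquad\text{for every cell }c\text{ and }e\in E_c.\tag{3}
$$

Lemma 4.4 below shows that this vector exists and is unique.

**Theorem 4.2.** *Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. In deterministic polynomial time, one can find a rational $x\in P$ and a feasible assignment $A$ such that*

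$$
u\cdot x\ge(1-\varepsilon)\mathit{OPT}_C\qquad\text{and}\qquad u(A)\ge v(x)\cdot x-11\varepsilon\,\mathit{OPT}_C .
$$

**Example 4.3.** Suppose that $x$ puts mass $y$ on pairs of utility $1$ in a cell of capacity $1$, and no mass on its other pairs. The pairs of utility $1$ have adjusted utility $1/(1+y/2)$. If $y=1$, Theorem 3.2 credits this cell with $0.7027$ of its fractional value, while Theorem 4.2 credits it with $2/3$. As $y\to0$, the first fraction falls to $0.5803$ and the second rises to $1$.

For the rest of this section, let $\delta=\varepsilon U/n$.

**Lemma 4.4.** *For each $x\in P$, system (3) has a unique nonnegative solution $v$. If $x$ is rational, one can compute in polynomial time a vector $w$ of integer multiples of $\delta$ such that $0\le w\le u$ and $\|w-v\|_\infty\le3\delta$.*

*Proof.* For $z\in\mathbb R_{\ge0}^E$ and $e\in E_c$, let $T(z)_e$ be the solution $s\ge0$ of

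$$
s+\sum_{f\in E_c}\frac{x_f}{\lambda_c}\min\{s,z_f/2\}=u_e .
$$

The left side is continuous and piecewise linear in $s$, vanishes at $0$, and has slope at least $1$. So the solution is unique and lies in $[0,u_e]$.

Since $x(E_c)\le\lambda_c$, replacing $z$ by $z'$ changes the left side by at most $\|z-z'\|_\infty/2$. Hence $\|T(z)-T(z')\|_\infty\le\|z-z'\|_\infty/2$, and $T$ has a unique fixed point $v$.

Starting from zero, repeatedly apply $T$ and round each coordinate down to a multiple of $\delta$. After $t$ steps the distance from $v$ is at most $2^{-t}U+2\delta$. Thus $\lceil\log_2(n/\varepsilon)\rceil$ steps suffice. ∎

### 4.1 A Valid Inequality from a Local Optimum

Set $H=2+4/\varepsilon$ and $b=4H\cdot3^H$. Given weights $w\ge0$ on $E$, call a packing $A$ *locally optimal* if $w(A)$ cannot be increased by inserting at most $b$ disjoint triples and deleting the triples of $A$ that meet them. For a cell $c$ and $f\in E_c$, define

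$$
\pi_f=w_f-\frac1{\lambda_c}\sum_{a\in A\cap E_c}\min\{w_a,\ w_f/2\}.\tag{4}
$$

Since $|A\cap E_c|\le\lambda_c$, we have $0\le\pi_f\le w_f$.

We will show that $\pi(O)$ is at most $(1+\varepsilon)w(A)$ for every feasible assignment $O$. To split the comparison between $A$ and $O$ into small exchanges, we use a standard shifting argument.

**Lemma 4.5.** *Let $\Gamma$ be a graph of maximum degree at most $3$, with at most one cycle in each component and with nonnegative masses on its nodes. There is a node set $Z$, carrying at most a $1/H$ fraction of the total mass, such that every component of $\Gamma-Z$ has at most $b$ nodes.*

*Proof.* Treat each component separately. Its *core* is its cycle, or an arbitrary single node if it is a tree. Divide the other nodes into $H$ classes by their distance from the core modulo $H$, and put the lightest class in $Z$. If the core has at least $H$ nodes, divide it into arcs of between $H$ and $2H-1$ nodes, and put a lightest node of each arc in $Z$. This takes at most a $1/H$ fraction of the mass.

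A remaining component that meets the core has fewer than $4H$ core nodes, and each of its nodes is within distance $H-1$ of one of them. Any other remaining component lies within distance $H-1$ of its node closest to the core. A ball of radius $H-1$ has at most $3^H$ nodes, which gives the size bound. ∎

**Lemma 4.6.** *If $A$ is locally optimal for $w$, then every feasible assignment $O$ satisfies $\pi(O)\le(1+\varepsilon)w(A)$.*

*Proof.* Give the pairs of $O$ distinct seats in any way, so that $O$ becomes a packing. For $o\in O$, let $\alpha(o)$, $\beta(o)$ and $\gamma(o)$ be the triples of $A$ that contain its agent, its item and its seat, respectively. These triples may coincide or be absent, and an absent triple has weight zero. We claim that

$$
\sum_{o\in O}\bigl(w_o-\min\{w_{\gamma(o)},\ w_o/2\}\bigr)\le(1+\varepsilon)w(A).\tag{5}
$$

The lemma follows by averaging (5) over all seatings of $O$, because a pair in cell $c$ then occupies each of its seats with probability $1/\lambda_c$.

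*The auxiliary graph.* Let $O_1=\{o\in O:w_{\gamma(o)}<w_o/2\}$ and $O_2=O\setminus O_1$. For each $a\in A$, create two *$A$-nodes* $a'$ and $a''$, each of cost $w_a$. Create two *$O$-nodes* for each triple in $O_1$ and one for each triple in $O_2$, as in the table. Entries that refer to absent triples are omitted.

| $O$-node | Value | Parent | Children |
|---|---|---|---|
| $o'$, for $o\in O_1$ | $w_o-w_{\gamma(o)}$ | $\beta(o)'$ | $\alpha(o)'$ |
| $o''$, for $o\in O_1$ | $w_o-w_{\gamma(o)}$ | $\alpha(o)''$ | $\beta(o)''$ |
| $\hat o$, for $o\in O_2$ | $w_o$ | $\gamma(o)'$ | $\alpha(o)'$ and $\beta(o)''$ |

The $A$-nodes and $O$-nodes are distinct even if $A$ and $O$ share a triple. Let $\Gamma$ be the simple graph that joins each $O$-node to its parent and its children.

Only the triple of $O$ containing the agent of $a$ can supply a parent for $a'$. Only the triple containing the item of $a$ can supply a parent for $a''$. Thus every node has at most one parent. No component of $\Gamma$ has more edges than nodes, so each has at most one cycle. An $A$-node has at most one neighbor through each of the three elements of its triple, so all degrees are at most $3$.

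All values are nonnegative. Their total $V$ is twice the left side of (5), and the total cost is $C=2w(A)$.

*Small sets of nodes.* Let $S$ be a set of at most $b$ $O$-nodes. We show that its value is at most the cost of its neighborhood. For $h=1,2$, let $X_h$ consist of the triples of $O$ with at least $h$ nodes in $S$. Let $Y_h$ consist of the triples of $A$ with at least $h$ nodes adjacent to $S$.

By the table, every triple of $A$ that meets $X_h$ either belongs to $Y_h$ or equals $\gamma(o)$ for some $o\in X_h\cap O_1$. Since $X_h$ is a packing of at most $b$ triples, local optimality gives

$$
w(X_h)-\sum_{o\in X_h\cap O_1}w_{\gamma(o)}\le w(Y_h).
$$

Summed over $h=1,2$, the left sides give the value of $S$, and the right sides give the cost of its neighborhood.

*Summing over components.* Apply Lemma 4.5, using values and costs as masses. Apply the preceding bound to the $O$-nodes of each component of $\Gamma-Z$, and add the results. An $A$-node outside $Z$ is counted at most once, and an $A$-node in $Z$ at most three times. Hence

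$$
V-\operatorname{value}(Z)\le C+2\operatorname{cost}(Z),
$$

and so $V\le C+2(V+C)/H$. This gives $V\le\frac{H+2}{H-2}C=(1+\varepsilon)C$, which is (5). ∎

### 4.2 Finding the Fractional Assignment

Lemma 4.6 holds for integral assignments, but a fractional one may violate it. When this happens, we add the inequality to the relaxation and try again. A small quadratic term in the objective bounds the number of attempts.

**Algorithm 1.** Initialize $Q=P$, and repeat the following steps.

1. Compute the maximizer $x$ of $J(z)=u\cdot z-\delta\|z\|_2^2$ over $Q$.
2. Compute $w$ from $x$ as in Lemma 4.4.
3. Starting from the empty packing, make improving exchanges until the packing $A$ is locally optimal for $w$. Compute $\pi$ by (4).
4. If $\pi\cdot x\le(1+\varepsilon)w(A)+\delta$, return $x$ and $A$. Otherwise, add the constraint $\pi\cdot z\le(1+\varepsilon)w(A)$ to $Q$.

*Proof of Theorem 4.2.* By Lemma 4.6, $Q$ always contains every feasible assignment. An optimal assignment has at most $n$ pairs, so in every iteration

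$$
u\cdot x\ge J(x)\ge \mathit{OPT}_C-\delta n\ge(1-\varepsilon)\mathit{OPT}_C .
$$

Next consider the returned $x$ and $A$, and write $v=v(x)$. By (4) and the stopping rule,

$$
w\cdot x\le\varepsilon w(A)+\delta+\sum_c\sum_{a\in A\cap E_c}\left(w_a+\sum_{f\in E_c}\frac{x_f}{\lambda_c}\min\{w_a,w_f/2\}\right).
$$

By (3) and $\|w-v\|_\infty\le3\delta$, each expression in parentheses is at most $u_a+6\delta$. Also, $v\cdot x\le w\cdot x+3\delta n$ and $w(A)\le u(A)\le \mathit{OPT}_C$. Therefore

$$
v\cdot x\le u(A)+\varepsilon\,\mathit{OPT}_C+10\delta n\le u(A)+11\varepsilon\,\mathit{OPT}_C .
$$

It remains to bound the running time. Let $x$ and $x^+$ be consecutive maximizers. The new constraint gives $\pi\cdot(x-x^+)>\delta$, and $\|\pi\|_2^2\le|E|U^2$. Since $x^+$ was feasible when $x$ was chosen, we have $\nabla J(x)\cdot(x^+-x)\le0$. Hence

$$
J(x)-J(x^+)\ge\delta\|x-x^+\|_2^2>\frac{\delta^3}{|E|U^2}.
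$$

The maximum of $J$ always lies in $[0,nU]$, so there are at most $1+n^4|E|/\varepsilon^3$ iterations.

Each $\pi_f$ with $f\in E_c$ is a multiple of $\delta/(2\lambda_c)$ in $[0,U]$, and $w(A)$ is a multiple of $\delta$ in $[0,nU]$. The added constraints thus have polynomial encoding length, and Step 1 takes polynomial time. In Step 3, each exchange gains at least $\delta$, so there are at most $n^2/\varepsilon$ exchanges. Each is found by enumerating sets of at most $b$ triples, and $b$ is a constant. ∎

## 5 Combining the Two Guarantees

We can now state our main result.

**Theorem 5.1.** *AssignTC admits a deterministic polynomial-time algorithm that returns a feasible assignment of utility at least $0.686\,\mathit{OPT}_C$ on every instance.*

Example 4.3 showed that the two guarantees complement each other when a cell has a single utility level. The following lemma extends this to arbitrary distributions of utilities.

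**Lemma 5.2.** *Every $x\in P$ satisfies*

$$
\Psi(x)+0.217\,(u\cdot x)\le0.3718\,\bigl(v(x)\cdot x\bigr).
$$

*Proof.* Write $v=v(x)$. All three terms are sums over cells, so fix a cell $c$. For $s\ge0$, define

$$
\ell(s)=\sum_{f\in E_c:\ v_f>s}\frac{x_f}{\lambda_c},\qquad
\Phi(s)=s+\sum_{f\in E_c}\frac{x_f}{\lambda_c}\min\{s,v_f/2\}.
$$

The function $\ell$ is nonincreasing, takes values in $[0,1]$, and vanishes for large $s$. The function $\Phi$ is an increasing piecewise linear bijection of $[0,\infty)$, with $\Phi'(s)=1+\ell(2s)$ away from its breakpoints.

By (3), $u_e=\Phi(v_e)$ for all $e\in E_c$. Hence $x(E_c\cap E^{\Phi(s)})/\lambda_c=\ell(s)$. Substituting $\tau=\Phi(s)$ and dividing by $\lambda_c$, the inequality for cell $c$ becomes

$$
\int_0^\infty\Bigl[\bigl(\psi(\ell(s))+0.217\,\ell(s)\bigr)\bigl(1+\ell(2s)\bigr)-0.3718\,\ell(s)\Bigr]ds\le0.\tag{6}
$$

Let $g(y)=0.1548y-\psi(y)-0.0278y^2$. We claim that for $0\le z\le y\le1$,

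$$
\bigl(\psi(y)+0.217y\bigr)(1+z)-0.3718y\le2g(z)-g(y).\tag{7}
$$

Since $0.217+0.1548=0.3718$, this is equivalent to

$$
\bigl(\psi(y)+0.217y\bigr)z\le2g(z)+0.0278y^2 .
$$

As $\psi(y)\le0.0216$, it suffices to show that

$$
D(y,z):=2g(z)+0.0278y^2-(0.0216+0.217y)z\ge0 .
$$

If $z\le0.3$, then

$$
D(y,z)=0.0278y^2-0.217yz+0.4244z^2 .
$$

This quadratic form is nonnegative, because

$$
0.217^2=0.047089<0.04719328=4\cdot0.0278\cdot0.4244 .
$$

If $0.3\le z\le y$, then

$$
D(y,z)=0.0278y^2-0.217yz-0.0556z^2+0.288z-0.0432 .
$$

This is concave in $z$, so we need only check the endpoints. The previous case covers $z=0.3$. At $z=y$ we have

$$
D(y,y)=(1-y)(0.2448y-0.0432)\ge0\qquad\text{for }0.3\le y\le1 .
$$

This proves (7).

Now apply (7) with $y=\ell(s)$ and $z=\ell(2s)$. The integral in (6) is at most

$$
2\int_0^\infty g(\ell(2s))\,ds-\int_0^\infty g(\ell(s))\,ds=0,
$$

where both integrals are finite because $g(0)=0$. ∎

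*Proof of Theorem 5.1.* Obtain $x$ and $A$ from Theorem 4.2, and round $x$ to an assignment $X$ by Theorem 3.2. Return the better of $X$ and $A$. By those two theorems and Lemma 5.2,

$$
\begin{aligned}
u(X)+0.3718\,u(A)
&\ge0.7243\,(u\cdot x)-\Psi(x)+0.3718\,\bigl(v(x)\cdot x\bigr)-4.0898\,\varepsilon\,\mathit{OPT}_C\\
&\ge0.9413\,(u\cdot x)-4.0898\,\varepsilon\,\mathit{OPT}_C\\
&\ge(0.9413-5.0311\,\varepsilon)\,\mathit{OPT}_C .
\end{aligned}
$$

Dividing by $1.3718$ gives

$$
\max\{u(X),u(A)\}\ge(0.6861-4\varepsilon)\,\mathit{OPT}_C .
$$

Taking $\varepsilon=1/40000$ completes the proof. ∎

## 6 Discussion and Future Work

The type-block structure of diversity quotas allows a better approximation ratio than the one inherited from [16]. We close with two directions that our result leaves open.

### 6.1 The Best Ratio

We do not claim that $0.686$ is optimal. Our guarantee is also measured against $\mathit{OPT}_C$, and it does not establish the same ratio against the optimum over $P$.

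No guarantee against that optimum can exceed $3/4$. To see this, take agents $(p,a)$ of type $p$ and items $(q,b)$ in block $q$, for $p,q,a,b\in\{0,1\}$. Let all capacities be $1$. Following the CHSH parity game, let a pair have utility $1$ if $a+b\equiv pq\pmod2$, and utility $0$ otherwise. Mass $1/2$ on each of the eight valuable pairs is feasible and has value $4$. An integral assignment of value $4$ would use each agent, item and cell exactly once, and summing its four congruences would give $4\equiv1\pmod2$. Hence $\mathit{OPT}_C\le3$. It would be interesting to know whether $3/4$ of the fractional optimum can always be attained.

### 6.2 Running Time

For accuracy $\varepsilon$, our local search inserts up to $2^{O(1/\varepsilon)}$ triples per exchange. The algorithm is therefore a statement about polynomial-time approximability and is not practical as written. All its other steps use flows, linear programming and convex quadratic programming. A faster way to find a packing satisfying Lemma 4.6 would remove the main obstacle.
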